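# Tuning Any Convex Regularizer Across Tasks: Optimal Dimension-Free Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization matters most when there are more features than examples, but the known dimension-free guarantees for tuning it across regression tasks assume the opposite. We determine how many tasks are needed with no relation between the sample size $n$ and the dimension $d$. For Gaussian tasks with labels of unit scale, noise level at least $\sigma$ and a truncated validation loss, the minimax number of tasks for tuning the coefficient of a convex penalty to accuracy $\epsilon$ is $\Theta(\log(1/\sigma)/\epsilon^2)$. The upper bound holds for every $n$, $d$ and covariance, over the whole range $\lambda\in(0,\infty)$. It needs no sparsity, strong convexity or eigenvalue condition, and it extends to several coefficients. For a broad class of non-Gaussian distributions, including slightly perturbed worst-case data, logarithmically many tasks suffice. Finally, independent sub-Gaussian entries alone do not remove the dimension: uniform inputs can require $\Omega(\log d)$ tasks, and random sign inputs $\Omega(d)$.

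## 1 Introduction

Given inputs $X\in\mathbb R^{d\times n}$ and labels $y\in\mathbb R^n$, regularized least squares returns
$$\hat w_\lambda\in\arg\min_w\ \tfrac1n\|y-X^\top w\|^2+\sum_{j=1}^k\lambda_jR_j(w).$$
Ridge regression, the lasso, the elastic net, the group lasso and nuclear norm regression all have this form. In the data-driven approach of Balcan et al. (2022), one sees $T$ related tasks and chooses the $\lambda$ with the least average validation loss. The question is how large $T$ must be for this choice to work on a new task.

Worst-case bounds grow with the dimension: the elastic net has pseudo-dimension $\Theta(d)$, although it has only two coefficients (Balcan, Nguyen and Sharma, 2023). Balcan, Goyal and Sharma (2025) asked whether well-behaved data removes this dependence. They obtained dimension-free bounds for isotropic inputs, assuming $n\ge 6d$ for ridge regression and $n=\Omega(d+\log T)$ for the elastic net, and they left lower bounds open. Their method bounds the speed of $\hat w_\lambda$ through closed-form solutions and the smallest eigenvalues of Gram matrices. For a general penalty there is no closed form, and when $d>n$ the solution need not even be continuous in $\lambda$.

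We show that the dimension can be removed in this regime too, and we identify the quantity that replaces it.

**Summary of contributions.**

- For Gaussian tasks and any convex penalty, $O(\log(1/\sigma)/\epsilon^2)$ tasks suffice for all $n$ and $d$ (Theorem 4.1). No tuning rule does better in general (Theorem 5.1).
- We define a smoothness parameter $K$ of the task distribution and show that $O(\log(nK)/\epsilon^2)$ tasks suffice (Theorem 3.1). This allows heavy tails, misspecified labels and dependent examples.
- With $k$ coefficients these bounds are multiplied by $k$. The range of the ratios $\lambda_j/\lambda_1$ enters only through a double logarithm.
- The Gaussian bound does not extend to all sub-Gaussian inputs (Theorem 5.2).

**Technical novelty.**

1. We measure distance along the regularization path by the change in *training* error. This is monotone in the overall strength of the penalty and has a bounded range, however complicated the path is.
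2. We show that all near-minimizers of the training objective predict almost alike on a validation example (Lemmas B.3 and B.4). Otherwise the example could be added to the training set at almost no cost. Its residual would then be much smaller than the others, which a small rotation of the data shows to be unlikely.
3. That argument loses a power of $n$, so it handles accuracies below $n^{-c}$. Gordon's comparison theorem handles accuracies above $n^{-c}$. Together they give a modulus of continuity that is free of $n$ and $d$ (Lemma C.1).

### 1.1 Informal results and key insights

**Theorem 1.1 (informal Theorems 3.1, 4.1, 5.1 and 5.2).** *Let the inputs be linear images of vectors with independent entries, and let the labels be linear with Gaussian noise of level at least $\sigma$. In the worst case over convex penalties, the number of tasks needed to tune one coefficient to a small constant accuracy is as follows.*

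| Entries | Number of tasks |
|---|---|
| Gaussian | $\Theta(\log(1/\sigma))$, with no dependence on $n$ or $d$ |
| Uniform | $O(\log(nd/\sigma))$ for all $n$, and $\Omega(\log d)$ for $n=1$ |
| Random signs | $\Omega(d)$ for $n=1$ |

Two points stand out.

- Conditioning plays no role. The covariance may be singular and may change from task to task, and the path may run all the way to interpolation.
- Noise makes tuning easier. At noise level $\sigma$ the risk can oscillate $\sigma^{-\Omega(1)}$ times along the path, so no bound free of $n$ and $d$ holds uniformly as $\sigma\to0$.

### 1.2 Related work

**Tuning across tasks.** The closest work is Balcan, Goyal and Sharma (2025). Le, Nguyen and Nguyen (2026) and Nguyen and Nguyen (2026) bound the pseudo-dimension for piecewise polynomial objectives, and Goyal et al. (2026) do so for gradient descent with Langevin updates. These bounds grow at least linearly in $d$. Sharma (2026) shows that ridge regression already fat-shatters $\lfloor\log_2d\rfloor$ worst-case tasks. Using smoothness of the data for tuning goes back to the dispersion framework of Balcan, Dick and Vitercik (2018), which applies to piecewise Lipschitz losses.

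**Regularization paths.** The lasso path can have exponentially many pieces (Mairal and Yu, 2012). It has polynomially many after a Gaussian perturbation when $n\ge d$ (Li and Singer, 2018). We do not count pieces. Approximate paths (Mairal and Yu, 2012; Ndiaye et al., 2019) control the training objective, while our difficulty is to control validation predictions without strong convexity. Appending the test point with a variable label is a device from conformal prediction (see Lei, 2019). Lemma B.3 is similar in spirit to the winner-gap bound of Beier and Vöcking (2006).

**Gaussian comparison.** Gordon's theorem was developed into a tool for regression by Stojnic (2013) and Thrampoulidis, Oymak and Hassibi (2015). Miolane and Montanari (2021) use it to control the lasso uniformly over compact ranges of $\lambda$ when $n\asymp d$. The functional $\Psi$ in Appendix C is essentially the summary functional of Zhou et al. (2021), which builds on Chatterjee (2014); see also Han (2022). We make that analysis uniform over a nested family of sets and turn it into a diameter bound. The weak features in our Gaussian lower bound use the mechanism of benign overfitting (Bartlett et al., 2020).

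## 2 Problem setting and notation

A task $(X,y,X_v,y_v)$ has $n$ training examples and $n_v\ge1$ validation examples. The sample $S$ consists of $T$ independent tasks from one distribution. The letters $C,c$ denote positive absolute constants that may change between lines.

**Definition 1 (Penalty).** A *penalty* is a closed convex function $R:\mathbb R^d\to[0,\infty]$ whose zero set is a linear subspace of dimension less than $n$.

Every norm and every squared norm is a penalty. The subspace allows an unpenalized intercept or a seminorm such as total variation. Put
$$e(w)=\frac{\|y-X^\top w\|}{\sqrt n},\qquad V(R)=\min_w\ e(w)^2+R(w).$$
A penalty is invariant under translation by its zero set and has compact sublevel sets on the orthogonal complement. So a minimizer $\hat w(R)$ exists. Its fitted values are unique, and hence so is the *training error* $\rho(R)=e(\hat w(R))$. Comparing objectives shows that $\rho(R)\le\bar y:=e(0)$ and that $t\mapsto\rho(tR)$ is nondecreasing.

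Fix nonnegative closed convex functions $R_1,\dots,R_k$ whose sum is a penalty, and fix $\kappa\ge3$. We tune $R_\lambda=\sum_j\lambda_jR_j$ over
$$\Lambda=\{\lambda\in(0,\infty)^k:\ 1/\kappa\le\lambda_j/\lambda_1\le\kappa\ \text{ for all }j\}.$$
For $k=1$ this is all of $(0,\infty)$. Ties in $\hat w_\lambda=\hat w(R_\lambda)$ may be broken by any jointly Borel rule.

**Assumption 1 (Scale).** Every label has second moment at most $1$.

**Assumption 2 (Truncated loss).** The validation loss of a residual $z$ is $\ell(z)=\int\mathbf 1\{|z|>\tau\}\,\pi(d\tau)$ for a probability measure $\pi$ on $[0,1]$.

Examples are $\min(z^2,1)$, $\min(|z|,1)$ and $\mathbf 1\{|z|>\tau\}$. Other label scales and truncation levels are handled by rescaling. Both assumptions hold throughout. Write
$$f(w)=\frac1{n_v}\sum_{i=1}^{n_v}\ell\big(y_v^{(i)}-X_v^{(i)\top}w\big),\qquad f_\lambda=f(\hat w_\lambda),\qquad l_v(\lambda)=\mathbb Ef_\lambda,\qquad l_v^*=\inf_\Lambda l_v.$$
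Let $l_v(\lambda,S)$ be the average of $f_\lambda$ over the sample. Let $\lambda_{ERM}$ minimize it, to within $1/T$ if the minimum is not attained. Our bounds are stated in terms of
$$H(K)=k\log(eK)+(k-1)\log\log\kappa .$$

**Definition 2 (Gaussian tasks).** A task distribution is *$\sigma$-Gaussian* if each task is generated as follows. First draw $(w^*,\Sigma,\varsigma)$ from an arbitrary law with $\varsigma\ge\sigma$ and $w^{*\top}\Sigma w^*+\varsigma^2\le1$. Then draw i.i.d. examples with $x\sim N(0,\Sigma)$ and label $x^\top w^*+\varsigma\xi$, where $\xi\sim N(0,1)$ is independent of $x$.

A finite partition of $\Lambda$ is a *weak $\epsilon$-partition* if $\sup_{\lambda,\mu}\mathbb E|f_\lambda-f_\mu|\le\epsilon$ on every cell. It is a *strong $\epsilon$-partition* if $\mathbb E\sup_{\lambda,\mu}|f_\lambda-f_\mu|\le\epsilon$ on every cell.

## 3 Sample complexity bounds for smooth tasks

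Put $N=n+1$. Stack the training examples and one validation example, in that order, as the rows of $(A,b)\in\mathbb R^{N\times d}\times\mathbb R^N$. Let $Q_{i,\alpha}$ rotate coordinates $i$ and $N$ of $\mathbb R^N$ by the angle $\alpha$.

**Definition 3 (Smooth tasks).** Let $K\ge1$. A task distribution is *$K$-smooth* if, for each validation example and all $i\le n$, $\alpha\in\mathbb R$ and $s\in\mathbb R^N$,
$$d_{TV}\big((A,b),\ (Q_{i,\alpha}A,\ Q_{i,\alpha}b+s)\big)\le K(|\alpha|+\|s\|).$$

Smoothness is preserved by mixtures and by linear maps of the features.

**Theorem 3.1.** *For every $K$-smooth task distribution, with probability at least $1-\delta$,*
$$\sup_{\lambda\in\Lambda}|l_v(\lambda,S)-l_v(\lambda)|\le C\sqrt{\frac{H(nK)+\log(1/\delta)}{T}}.$$
*The same bound, with another constant, holds for $l_v(\lambda_{ERM})-l_v^*$.*

*Proof.* By Lemma D.2(i), for every $\epsilon\in(0,1]$ there is a strong $\epsilon$-partition of log-size at most $H\log(e/\epsilon)$, where $H=CH(nK)$. We may assume $\epsilon_0=\sqrt{H/T}\le1$. Lemma D.3(ii) bounds the expected supremum by $C(\epsilon_0+\epsilon_0^2\log(e/\epsilon_0))\le C\epsilon_0$. Changing one task changes the supremum by at most $1/T$, so McDiarmid's inequality gives the first claim. The excess loss of ERM is at most twice the supremum plus $1/T$. ∎

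**Proposition 3.2.** *The following task distributions, and their mixtures, are smooth.*

*(a) $\sigma$-Gaussian tasks, with $K=1/\sigma$.*

*(b) Tasks with i.i.d. examples $x=\Sigma^{1/2}z$ and labels $x^\top w^*+\varsigma\xi$, where $\varsigma\ge\sigma$. Here $z_1,\dots,z_d,\xi$ are independent, have first absolute moment at most $1$, and have densities of total variation at most $C_0$, with $C_0\ge1$. One can take $K=C_0(d+1+\sqrt N/\sigma)$.*

*(c) Arbitrary tasks whose examples (input and label together) have norm at most $1/2$, after independent $N(0,\sigma^2)$ noise is added to every entry, where $\sigma\le1/2$. One can take $K=1/\sigma$.*

*Proof.* By the triangle inequality, rotations and shifts can be treated separately. Shifting an $N(m,\sigma^2I)$ vector by $s$ changes its law by at most $\|s\|/(2\sigma)$ in total variation. This proves (a), because i.i.d. centered Gaussian rows are rotation invariant. It also proves (c): given the unperturbed data, the rotation only moves the mean, and moves it by at most $|\alpha|$.

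For (b), the rotation acts on $d+1$ independent pairs of variables. By mollifying, we may assume that each pair has a smooth density $p(a)q(a')$. Its law then moves in total variation at rate at most
$$\tfrac12\iint|a\,p(a)q'(a')-a'p'(a)q(a')|\,da\,da'\le C_0 .$$
The shift costs at most $\sum_iC_0|s_i|/(2\sigma)\le C_0\sqrt N\|s\|/\sigma$. ∎

In case (c), $O(\log(n/\sigma)/\epsilon^2)$ tasks therefore suffice for one coefficient, with no model for the labels and no independence among the examples.

## 4 Dimension-free sample complexity for Gaussian tasks

**Theorem 4.1.** *Let the task distribution be $\sigma$-Gaussian, with arbitrary $n$, $n_v$ and $d$.*

*(i) With probability at least $1-\delta$,*
$$l_v(\lambda_{ERM})-l_v^*\le C\sqrt{\frac{H(1/\sigma)+\log(1/\delta)}{T}}+\frac{Ck\log n}{T}.$$

*(ii) The rule $\hat\lambda$ of Definition 4 satisfies*
$$\mathbb E\,l_v(\hat\lambda)-l_v^*\le C\sqrt{\frac{H(1/\sigma)}{T}}.$$

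The rule in (ii) validates on a grid that is evenly spaced in training error. For $\eta\in(0,1]$, let $\mathcal A_\eta$ be the set of $\alpha\in\Lambda$ with $\alpha_1=1$ and $\alpha_j\in\{\kappa^{-1}(1+\eta^4)^i:i=0,1,\dots\}$ for $j\ge2$. Then $|\mathcal A_\eta|\le(5\eta^{-4}\log\kappa)^{k-1}$, and every $\lambda\in\Lambda$ has a direction $\alpha\in\mathcal A_\eta$ with
$$\lambda_1R_\alpha\le R_\lambda\le(1+\eta^4)\lambda_1R_\alpha. \tag{1}$$

**Definition 4 (Training-error grid).** Fix $\eta$; its value, given below, depends only on $\sigma,T,k,\kappa$. For $\alpha\in\mathcal A_\eta$, let $F_\alpha(t)$ be the sum of $\rho(tR_\alpha)$ over the first $\lfloor T/2\rfloor$ tasks. From each nonempty level set of $t\mapsto\lfloor2F_\alpha(t)/\eta^4\rfloor$, choose one $t$ and put $t\alpha$ in the grid $G$. Let $\hat\lambda$ minimize over $G$ the average validation loss of the remaining tasks.

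*Proof of Theorem 4.1.* By Lemma D.2(ii), there are weak $\epsilon$-partitions of log-size at most $H\log(e/\epsilon)$, where $H=CH(1/\sigma)\ge1$. We may assume $T\ge2H$. Put $\epsilon_0=\sqrt{H/T}$.

(i) By Proposition 3.2(a) and Lemma D.2(i), there is a strong $\epsilon_0$-partition of log-size at most $Ck\log n+CH\log(e/\epsilon_0)$. Apply Lemma D.3(ii) and McDiarmid's inequality as before.

(ii) Take $\eta=(c\sigma^2\epsilon_0)^{432}$, so that the modulus $\bar\omega$ of Lemma C.1 satisfies $\eta^2+\bar\omega(\eta)\le\epsilon_0$. Fix $\lambda\in\Lambda$, with direction $\alpha$. Let $E_t$ be the event that a task has $|\rho(tR_\alpha)-\rho(\lambda_1R_\alpha)|\le\eta^4/2$. These events shrink as $t$ moves away from $\lambda_1$ in either direction. So
$$I=\{t:\Pr(E_t)\ge1-\epsilon_0\}$$
is an interval containing $\lambda_1$. Lemma D.1 with $p=2\epsilon_0$ gives $|l_v(t\alpha)-l_v(\lambda)|\le3\epsilon_0$ for all $t\in I$.

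Let $\hat t$ be the chosen point in the level set of $\lambda_1$. Every summand of $F_\alpha$ is nondecreasing, so each of the first $\lfloor T/2\rfloor$ tasks satisfies $E_{\hat t}$. Since the events are nested on each side of $I$,
$$\Pr(\hat t\notin I)\le2(1-\epsilon_0)^{\lfloor T/2\rfloor}\le C/(\epsilon_0T)\le C\epsilon_0 .$$
Hence $\mathbb E\min_Gl_v\le l_v^*+C\epsilon_0$.

Finally, $\rho\le\bar y$ and $\mathbb E\bar y\le1$ give $\mathbb E|G|\le|\mathcal A_\eta|(1+2T\eta^{-4})$. So $\mathbb E\log|G|\le\log T+CH\log(e/\epsilon_0)\le C\epsilon_0T$. Condition on $G$ and apply Lemma D.3(i) to the remaining tasks. ∎

The same argument covers sub-Gaussian inputs in the regime $n\gtrsim d$ of Balcan, Goyal and Sharma, now for every penalty and covariance. The proof is in Appendix C.

**Proposition 4.2.** *In Proposition 3.2(b), suppose that the $z_j$ are centered and sub-Gaussian with unit variance, and that $n\ge C_1d$. Then Theorem 4.1 holds. Here $C_1$ and the other constants depend only on $C_0$ and the sub-Gaussian norm.*

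## 5 Lower bounds

Here $\ell(z)=\min(z^2,1)$. A *tuning rule* is any possibly randomized map from samples to $\Lambda$. Both bounds hold for every $n_v$, and both are proved in Appendix E.

**Theorem 5.1.** *For all $\sigma\le c$, $k\ge1$ and $T\ge1$, there are $n$, $d$ and $R_1,\dots,R_k$ such that every tuning rule $\hat\lambda$ has*
$$\mathbb E\,l_v(\hat\lambda)-l_v^*\ge c\min\Big\{1,\sqrt{\tfrac{k\log(1/\sigma)}{T}}\Big\}$$
*on some $\sigma$-Gaussian task distribution. For $k=1$, all tasks share one known input distribution.*

Combining this with Theorem 4.1(ii) gives the exact order.

**Corollary 5.1.1.** *Let $\sigma,\epsilon\le c$, and suppose that $k=1$ or $\kappa\le e^{1/\sigma}$. In the worst case over $n$, $d$, penalties and $\sigma$-Gaussian distributions, the number of tasks needed for expected excess loss $\epsilon$ is $\Theta(k\log(1/\sigma)/\epsilon^2)$.*

**Theorem 5.2.** *Let $k=n=1$ and let $d$ be large. Consider tasks with linear labels, $N(0,1/4)$ noise, and inputs $x=\Pi z$, where $\Pi$ is a coordinate projection depending on the task. In each of the following cases there is a penalty for which every tuning rule has expected excess loss at least $c$ on some such task distribution:*

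*(a) $z$ is uniform on $[-1,1]^d$ and $T\le c\log d$;*

*(b) $z$ is uniform on $\{-1,1\}^d$ and $T\le cd$.*

## 6 Discussion and future work

For Gaussian data, the signal-to-noise ratio alone governs the worst-case cost of tuning a convex penalty. Beyond Gaussian data, smoothness of the distribution gives logarithmic bounds, while light tails by themselves do not.

Several questions remain. Our lower bounds use specially built penalties, so the factor $\log(1/\sigma)$ may be improvable for the lasso itself. Theorem 5.2 uses $n=1$, and the Gaussian rate may persist for smooth sub-Gaussian inputs once $n$ is much larger than $\log d$. We have not shown that the terms $\log\log\kappa$ and $k\log n/T$ are necessary. Untruncated losses would need further assumptions, since the expected squared error can diverge near interpolation.

## A Background

**Theorem A.1** (Gordon, 1988; in this form, Thrampoulidis et al., 2015). *Let the matrix $Z$ and the vectors $g,g'$ have independent standard Gaussian entries. For $a,a'$ ranging over compact sets, continuous $\psi$ and real $t$,*
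$$\Pr\Big(\min_a\max_{a'}\,[a'^\top Za+\psi(a,a')]<t\Big)\le2\Pr\Big(\min_a\max_{a'}\,[\|a\|g^\top a'+\|a'\|g'^\top a+\psi(a,a')]\le t\Big).$$

**Theorem A.2** (Vershynin, 2018, Theorem 4.6.1). *Let an $n\times p$ matrix have independent, centered, isotropic sub-Gaussian rows. With probability at least $1-2e^{-t^2}$, its $p$ singular values lie within $C(\sqrt p+t)$ of $\sqrt n$. Here $C$ depends only on the sub-Gaussian norm.*

**Theorem A.3** (van der Vaart, 1998, Lemma 19.33). *Consider $m$ functions bounded by $1$ in absolute value, with second moments at most $v$. The expected largest deviation of their averages over $T$ i.i.d. samples from their means is at most*
$$C\Big(\sqrt{v\log(2m)/T}+\log(2m)/T\Big)\le C\big(v+\log(2m)/T\big).$$

## B Near-minimizers predict alike

For a penalty $R$, define
$$\mathcal N_R(\eta)=\{w:(e(w)-\eta)_+^2+R(w)\le V(R)\},\qquad \mathcal U_R(\eta)=(1+\eta^4)\,\mathcal N_R(4\eta).$$
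These sets are convex and depend only on the training data. Write $\hat w=\hat w(R)$, $\rho=\rho(R)$ and $V=V(R)$.

**Lemma B.1.** *(i) On $\mathcal N_R(\eta)$ we have $|e(w)-\rho|\le\eta+\sqrt{2\rho\eta}$.*

*(ii) If $R(w)\le\sup_{\mathcal N_R(\eta)}R$, then $e(w)\ge\max\{\rho/2,\ \rho-\sqrt{2\rho\eta}\}$.*

*Proof.* By convexity, $((1-t)\rho+te(w))^2+(1-t)R(\hat w)+tR(w)\ge V$ for $t\in[0,1]$, with equality at $t=0$. Differentiating there gives, for every $w$,
$$2\rho\,(e(w)-\rho)\ge R(\hat w)-R(w). \tag{2}$$
Let $w\in\mathcal N_R(\eta)$ and $e'=(e(w)-\eta)_+$. Then $e'^2-\rho^2\le R(\hat w)-R(w)\le2\rho(e'+\eta-\rho)$. This says $(e'-\rho)^2\le2\rho\eta$, which gives (i). It also gives
$$R(w)-R(\hat w)\le\rho^2-e'^2\le\min\{\rho^2,\ 2\rho\sqrt{2\rho\eta}\}.$$
Take the supremum over $\mathcal N_R(\eta)$ and use (2) again to get (ii), which is trivial when $\rho=0$. ∎

**Lemma B.2.** *Let $0<\eta\le1$, $\mu\ge1$, and let $R'$ be a penalty with $\mu R\le R'\le(1+\eta^4)\mu R$. If $\bar y\le1/\eta$ and $\rho(\mu R)\le\rho+\eta^4$, then $\hat w(R')\in\mathcal U_R(\eta)$.*

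*Proof.* Put $\theta=\eta^4$, $w'=\hat w(R')$ and $w=w'/(1+\theta)$. Convexity gives $e(w)\le e(w')/(1+\theta)+\theta\bar y$ and $\mu R(w)\le R'(w')/(1+\theta)$. Therefore
$$(e(w)-\theta\bar y)_+^2+\mu R(w)\le\frac{V(R')}{1+\theta}\le V(\mu R)\le\rho^2+\mu R(\hat w).$$
If $R(w)\ge R(\hat w)$, the inequality between the outer terms stays true with $\mu$ replaced by $1$. So $w\in\mathcal N_R(\theta\bar y)\subseteq\mathcal N_R(4\eta)$.

If $R(w)<R(\hat w)$, we use that $w\in\mathcal N_{\mu R}(\theta\bar y)$. Lemma B.1(i) gives $e(w)\le\rho+\theta+\theta\bar y+\bar y\sqrt{2\theta}\le\rho+4\eta$. So again $w\in\mathcal N_R(4\eta)$. ∎

Now append one validation example, as in Section 3. For $u\in\mathbb R^N$, let
$$M(u)=\min_w\ \tfrac1n\|u-Aw\|^2+R(w),$$
and let $r(u)=u-Aw$ be the residual at a minimizer. The function $M$ is convex. It is touched from above at $u$ by a quadratic with gradient $2r(u)/n$, so $\nabla M(u)=2r(u)/n$.

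On the line $\{(y,t):t\in\mathbb R\}$, the minimum of $M$ is $V$. It is attained at the prediction $p=x_v^\top\hat w$. The next lemma says that labels close to the observed ones rarely reach this value. We write $\mathbf e_N$ for the last basis vector.

**Lemma B.3.** *Let the tasks be $K$-smooth, let $|\tau|\le1$, and put $b^\tau=b-\tau\mathbf e_N$. For every $\beta>0$,*
$$\Pr\big(\exists u:\ \|u-b^\tau\|\le\beta,\ M(u)\le V\big)\le14Kn^{5/4}\beta^{1/3}.$$

*Proof.* Put $s=\beta^{1/3}$, $\theta=\beta^{2/3}$ and $\theta'=\theta\sqrt N$. We may assume that the claimed bound is below $1$, so $s,\theta'<1$.

*Step 1: the last residual is rarely negligible.* Fix $|t|\le2$, and let $b'=b+t\mathbf e_N$ and $r=r(b')$. We claim that
$$\Pr(|r_N|\le\theta\|r\|)\le5Kn\sqrt{\theta'}. \tag{3}$$
If $r=0$, then $b'$ minimizes $M$, so $M(b')=M(0)=0$. Then $b'$ lies in the image under $A$ of the zero set of $R$, a proper subspace. This event has probability zero after an independent Gaussian shift of $b$. Letting the variance of the shift tend to zero and using smoothness, it has probability zero.

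If $r\ne0$ and $|r_N|\le\theta\|r\|$, then the largest coordinate of $r$ has an index $i\le n$, and the event
$$F_i=\{r_i\ne0,\ |r_N|\le\theta'|r_i|\}$$
holds. Replacing $(A,b')$ by $(Q_{i,\alpha}A,Q_{i,\alpha}b')$ leaves the objective unchanged, so it replaces $r$ by $Q_{i,\alpha}r$. It changes the law of the data by at most $3K|\alpha|$, since $\|t(Q_{i,\alpha}-I)\mathbf e_N\|\le2|\alpha|$.

For any fixed $r$, the angles $\alpha\in[0,\sqrt{\theta'}]$ for which $Q_{i,\alpha}r$ satisfies $F_i$ have measure at most $2\theta'$. Averaging over these angles gives $\Pr(F_i)\le3K\sqrt{\theta'}+2\sqrt{\theta'}$. A union bound over $i$ proves (3).

*Step 2: a separating hyperplane.* The prediction $p$ does not depend on $b_N$. Smoothness under shifts of $b_N$ therefore makes the distribution function of $b^\tau_N-p$ $K$-Lipschitz. So $\Pr(|b^\tau_N-p|\le s)\le2Ks$. Exclude this event, and exclude the events in (3) at the two points $b^\tau\pm s\mathbf e_N$. The total probability excluded is at most
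$$2Ks+10Kn\sqrt{\theta'}\le14Kn^{5/4}\beta^{1/3}.$$

Let $b'$ be the one of these two points that lies between $b^\tau$ and $(y,p)$, and let $r=r(b')$. Along the line, $M$ is nondecreasing from $b'$ toward $b^\tau$. Hence $\langle r,b^\tau-b'\rangle=s|r_N|>s\theta\|r\|=\beta\|r\|$. Whenever $\|u-b^\tau\|\le\beta$, it follows that
$$M(u)\ge M(b')+\tfrac2n\langle r,u-b'\rangle>M(b')\ge V.\qquad∎$$

**Lemma B.4.** *For $K$-smooth tasks and $0<\eta\le1$,*
$$\omega(\eta):=\sup_R\ \mathbb E\sup_{w,w'\in\mathcal U_R(\eta)}|f(w)-f(w')|\le CKn^2\eta^{1/3}.$$

*Proof.* It suffices to treat one validation example. If $\mathbf 1\{|y_v-x_v^\top w|>\tau\}$ is not constant on the convex set $\mathcal U_R(\eta)$, then some point of the set has residual $\tau$ or $-\tau$. By Assumption 2, it is enough to bound, for each fixed $|\tau|\le1$, the probability that
$$(1+\eta^4)\,x_v^\top w=y_v-\tau\quad\text{for some }w\in\mathcal N_R(4\eta).$$
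Suppose this happens. Let $u'$ be the point nearest to $X^\top w$ in the ball of radius $4\eta\sqrt n$ around $y$, and put $u=(u',x_v^\top w)$. Then $M(u)\le(e(w)-4\eta)_+^2+R(w)\le V$.

With probability at least $1-\eta^2$ we have $|y_v|\le1/\eta$. In that case $\|u-b^\tau\|\le4\eta\sqrt n+\eta^4|y_v-\tau|\le6\eta\sqrt n$. Apply Lemma B.3 with $\beta=6\eta\sqrt n$. ∎

## C Proofs for Gaussian tasks

Let $\mathbb E_v$ be the expectation over the validation data, given the task parameters and the training data. Define
$$\bar\omega(\eta)=\sup_R\ \mathbb E\sup_{w,w'\in\mathcal U_R(\eta)}\mathbb E_v|f(w)-f(w')|\ \le\ \omega(\eta).$$

**Lemma C.1.** *For $\sigma$-Gaussian tasks and $0<\eta\le1$, we have $\bar\omega(\eta)\le C\sigma^{-2}\eta^{1/432}$, for all $n$ and $d$.*

*Proof.* If $n\le\eta^{-1/12}$, this follows from Lemma B.4 with $K=1/\sigma$. For larger $n$ it suffices to show
$$\bar\omega(\eta)\le C\sigma^{-2}\nu^{1/9},\qquad \nu=\sqrt\eta+n^{-1/4}. \tag{4}$$
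We may assume that $\sigma^{-2}\nu^{1/9}$ is below a small constant. Put $L=\lceil\nu^{-1/9}\rceil\le2n^{1/36}$ and $\zeta=1/\lceil n^{1/4}\rceil$.

Condition on $(w^*,\Sigma,\varsigma)$ and use the variable $h=\Sigma^{1/2}(w^*-w)$. Then $e=\|\varsigma\xi+Zh\|/\sqrt n$, where $\xi$ and $Z$ are standard Gaussian. For compact $B\ne\emptyset$ and standard Gaussian $g$, let
$$W(B)=n^{-1/2}\,\mathbb E\max_{h\in B}g^\top h\ge0,\qquad\varphi(t)=\sqrt{\varsigma^2+t^2}.$$
The function $\varphi$ is $1$-Lipschitz, and $\varphi''\ge\sigma^2/(3L^3)$ on $[0,L]$.

*Step 1: one set.* Suppose that $t_-\le\|h\|\le t\le L$ on $B$. Each of the following fails with probability at most $Ce^{-cn^{1/3}}$:
$$\min_Be\ge\varphi(t_-)-W(B)-\zeta, \tag{5}$$
$$\min_Be\le(\varphi(t)-W(B)+\zeta)_+\quad\text{if }B\text{ is convex}. \tag{6}$$
Let $g'\in\mathbb R^n$ be standard Gaussian. Apply Theorem A.2 to the matrix $[g',\xi]$, and apply Gaussian concentration to $\max_B(\pm g^\top h)$. Outside an event of probability $Ce^{-cn\zeta^2/L^2}\le Ce^{-cn^{1/3}}$,
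$$\big|n^{-1/2}\|sg'+\varsigma\xi\|-\varphi(s)\big|\le\tfrac\zeta3\ \text{ for all }s\in[0,L],\qquad\big|n^{-1/2}\max_B(\pm g^\top h)-W(B)\big|\le\tfrac\zeta3 .$$

For (5), write $\sqrt n\min_Be=\min_h\max_{\|u\|=1}u^\top(Zh+\varsigma\xi)$ and apply Theorem A.1 given $\xi$. The comparison quantity is
$$\min_h\big[\,\big\|\|h\|g'+\varsigma\xi\big\|+g^\top h\,\big]\ge\sqrt n\,\big(\varphi(t_-)-W(B)-\tfrac23\zeta\big).$$

For (6), the minimax theorem and homogeneity in $u$ give
$$\sqrt n\min_Be=\Big(-\min_{\|u\|=1}\max_{h\in B}u^\top(Zh+\varsigma\xi)\Big)_+.$$
Apply Theorem A.1 with $u$ as the outer variable. The comparison quantity is at least
$$\max_h\big[\,g^\top h-\big\|\|h\|g'+\varsigma\xi\big\|\,\big]\ge\sqrt n\,\big(W(B)-\varphi(t)-\tfrac23\zeta\big).$$

*Step 2: all sublevel sets at once.* Let $\mathcal K_a$ be the image of $\{R\le a\}$ in the variable $h$. It is convex, and it is closed because it is a subspace plus a compact set. When $B_a(t)=\{h\in\mathcal K_a:\|h\|\le t\}$ is nonempty, put
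$$\Psi_a(t)=\varphi(t)-W(B_a(t)).$$
We claim that, outside an event of probability $Cne^{-cn^{1/3}}$, the following hold for all $t\in\zeta\mathbb Z\cap[0,L]$ and all $a$ with $B_a(t)\ne\emptyset$:
$$e(h)\ge\Psi_a(t)-3\zeta\quad\text{for }h\in B_a(t)\text{ with }\|h\|\ge t-\zeta, \tag{7}$$
$$\min_{B_a(t)}e\le(\Psi_a(t)+2\zeta)_+. \tag{8}$$

Fix $t$. Group the values of $a$ by $\lfloor W(B_a(t))/\zeta\rfloor$, putting all those with $W(B_a(t))\ge L+2$ in one last group. In each group, let $B^+$ be the closure of the union of the sets $B_a(t)$, and let $B^-$ be their intersection. The sets are nested and compact, so $B^-\neq\emptyset$, and $W(B^+)$ and $W(B^-)$ are the supremum and infimum of $W$ over the group.

Applying (6) to $B^-$ gives (8). Applying (5) to $B^+\cap\{\|h\|\ge t-\zeta\}$, if it is nonempty, gives (7), except in the last group, where (7) is trivial. In total we use at most $C(L/\zeta)^2\le Cn$ deterministic sets, which proves the claim.

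*Step 3: near-minimizers lie in a thin shell.* Assume (7), (8) and $0<\rho\le2$. The last condition fails with probability at most $e^{-cn}$. Indeed $\rho\le\bar y$, and by (2), $\rho=0$ forces $R(\hat w)=0$, which puts $y$ in a proper subspace determined by $X$.

Let $\mathcal N$ be the image of $\mathcal N_R(4\eta)$ in the variable $h$. Put $a=\sup_{\mathcal N_R(4\eta)}R$ and $e_*=\inf_{\mathcal K_a}e$. By Lemma B.1,
$$e_*>0,\qquad e\le e_*+12\sqrt\eta\ \text{ on }\mathcal N\subseteq\mathcal K_a .$$
Take $h_1,h_2\in\mathcal N$ with norms at most $L$. Round their norms up to grid points $t_1,t_2$, and round $(t_1+t_2)/2$ up to a grid point $t$. By (7), $\Psi_a(t_i)\le e_*+12\sqrt\eta+3\zeta$. By (8) and $e_*>0$, $\Psi_a(t)\ge e_*-2\zeta$.

Since $\frac12B_a(t_1)+\frac12B_a(t_2)\subseteq B_a(t)$, the strong convexity of $\varphi$ gives
$$\Psi_a(t)\le\frac{\Psi_a(t_1)+\Psi_a(t_2)}2+\zeta-\frac{\sigma^2}{24L^3}(t_1-t_2)^2 .$$
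Combining these bounds,
$$\big|\|h_1\|-\|h_2\|\big|\le\gamma:=\zeta+\sigma^{-1}\sqrt{24L^3(12\sqrt\eta+6\zeta)}\le C\nu^{1/3}/\sigma<L/2 .$$

*Step 4: conclusion.* The set $\mathcal N$ is connected, so there are two cases.

In the first case, $\mathcal N$ lies in the ball of radius $L$, within a shell of thickness $\gamma$. Midpoints of points of $\mathcal N$ lie in the same shell, so the parallelogram law gives $\operatorname{diam}(\mathcal N)^2\le8L\gamma$. The image of $\mathcal U_R(\eta)$ has at most twice this diameter. The validation noise has density at most $1/(\sigma\sqrt{2\pi})$, so Assumption 2 gives
$$\mathbb E_v|f(w)-f(w')|\le\|h-h'\|/\sigma. \tag{9}$$
On $\mathcal U_R(\eta)$ this is at most $C\sigma^{-2}\nu^{1/9}$.

In the second case, $\|h\|\ge L/2$ on $\mathcal N$. Since $\|\Sigma^{1/2}w^*\|\le1$, we have $\|h\|\ge L/2-1\ge L/4$ on the image of $\mathcal U_R(\eta)$. Each validation residual then lies in $[-1,1]$ with probability at most $C/L$, and outside that interval the loss equals $1$. So $\mathbb E_v|f(w)-f(w')|\le C/L\le C\nu^{1/9}$.

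The excluded events have probability at most $Cn^{-1/36}\le C\nu^{1/9}$. This proves (4). ∎

*Proof of Proposition 4.2.* The proof of Theorem 4.1 uses Gaussianity only through Lemma C.1 and a polynomial bound on $K$. Here $K\le Cn/\sigma$, so it suffices to bound $\bar\omega$.

Let $\Delta=4\eta+\sqrt{8\rho\eta}$. Lemma B.1(i) and the parallelogram law give, for $w,w'\in\mathcal N_R(4\eta)$,
$$\tfrac1n\|X^\top(w-w')\|^2\le16\Delta(\rho+\Delta)\le C\sqrt\eta\,(1+\bar y)^2 .$$
By Theorem A.2, the left side is at least $\|h-h'\|^2/4$ for all $w,w'$, with probability at least $1-2e^{-cn}$. Inequality (9) holds with an extra factor $C_0$. So $\bar\omega(\eta)\le C\eta^{1/4}/\sigma+2e^{-cn}$. Use this when $n>\eta^{-1/12}$ and Lemma B.4 otherwise. In both cases $\bar\omega(\eta)\le C\eta^{1/12}/\sigma$. ∎

## D From stability to generalization

**Lemma D.1.** *Let $0<\eta\le1$. Let $R$ be a penalty and $I\subseteq(0,\infty)$ an interval such that $\Pr(\rho(t'R)-\rho(tR)>\eta^4)\le p$ for all $t<t'$ in $I$. Let $\mathcal C$ be the set of $\lambda\in\Lambda$ with $tR\le R_\lambda\le(1+\eta^4)tR$ for some $t\in I$. Then*
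$$\mathbb E\sup_{\lambda,\mu\in\mathcal C}|f_\lambda-f_\mu|\le p+\eta^2+\omega(\eta),\qquad\sup_{\lambda,\mu\in\mathcal C}\mathbb E|f_\lambda-f_\mu|\le p+\eta^2+\bar\omega(\eta).$$

*Proof.* By monotone convergence we may assume $I=[t,t']$. With probability at least $1-p-\eta^2$, the training data satisfy $\bar y\le1/\eta$ and $\rho(t'R)\le\rho(tR)+\eta^4$. On this event Lemma B.2 gives $\hat w_\lambda\in\mathcal U_{tR}(\eta)$ for all $\lambda\in\mathcal C$. ∎

**Lemma D.2.** *Let $0<\epsilon\le1$.*

*(i) $K$-smooth tasks admit a strong $\epsilon$-partition of log-size at most $C(H(nK)+k\log(1/\epsilon))$.*

*(ii) $\sigma$-Gaussian tasks admit a weak $\epsilon$-partition of log-size at most $C(H(1/\sigma)+k\log(1/\epsilon))$.*

*Proof.* Classify each $\lambda$ by a direction $\alpha\in\mathcal A_\eta$ satisfying (1), and by the integer $\lfloor\eta^{-5}\,\mathbb E\rho(\lambda_1R_\alpha)\rfloor$. The function $t\mapsto\mathbb E\rho(tR_\alpha)$ is nondecreasing with values in $[0,1]$. So there are at most $2\eta^{-5}|\mathcal A_\eta|$ cells, and the log-size is at most $Ck\log(e/\eta)+(k-1)\log\log\kappa$.

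By Markov's inequality, Lemma D.1 applies to each cell with $p=\eta$. For (i), use Lemma B.4 with $\eta=(c\epsilon/(Kn^2))^3$. For (ii), use Lemma C.1 with $\eta=(c\sigma^2\epsilon)^{432}$. ∎

**Lemma D.3.** *Let $1\le H\le T$ and $\epsilon_0=\sqrt{H/T}$. Suppose that for every $\epsilon\in(0,1]$ there is a weak $\epsilon$-partition of log-size at most $H\log(e/\epsilon)$. Write $D_\lambda=|l_v(\lambda,S)-l_v(\lambda)|$.*

*(i) For every fixed finite $G\subseteq\Lambda$, we have $\mathbb E\max_GD_\lambda\le C(\epsilon_0+\log|G|/T)$.*

*(ii) For every strong $\epsilon_0$-partition $\mathcal Q$, we have $\mathbb E\sup_\Lambda D_\lambda\le C(\epsilon_0+\log|\mathcal Q|/T)$.*

*Proof.* (i) Let $J=\lceil\log_4(1/\epsilon_0)\rceil$. Let $\lambda^{(j)}$ be a fixed representative of the cell of $\lambda$ in the weak $4^{-j}$-partition. Write
$$f_\lambda=f_{\lambda^{(0)}}+\sum_{j=1}^J(f_{\lambda^{(j)}}-f_{\lambda^{(j-1)}})+(f_\lambda-f_{\lambda^{(J)}}).$$
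Level $j$ involves at most $e^{CH(j+1)}$ functions, with second moments at most $5\cdot4^{-j}$. The last term involves at most $|G|$ functions, with second moments at most $\epsilon_0$. Theorem A.3 gives the bound
$$C\sum_{j=0}^J\big(2^{-j}\sqrt{j+1}\,\epsilon_0+(j+1)\epsilon_0^2\big)+C\big(\epsilon_0+\log(2|G|)/T\big).$$
Since $(J+1)^2\epsilon_0\le C$, this proves (i).

(ii) Apply (i) to a set containing one point from each cell of $\mathcal Q$. Each cell has an oscillation $\sup_{\lambda,\mu}|f_\lambda-f_\mu|$, which lies in $[0,1]$ and has mean at most $\epsilon_0$. Moving within the cell changes $D_\lambda$ by at most $\epsilon_0$ plus the sample average of this oscillation. By Theorem A.3, the largest such average has expectation at most $C(\epsilon_0+\log(2|\mathcal Q|)/T)$. ∎

## E Proofs of the lower bounds

### E.1 Proof of Theorem 5.1

We build a penalty under which the risks of $\Theta(\log(1/\sigma))$ pairs of task types run through all sign patterns, and then apply Assouad's method.

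*Step 1: target paths.* Put $m=\lfloor\frac13\log_2(1/\sigma)\rfloor$ and $b=\sqrt{1-\sigma^2}$. For $s\in[0,1/2]$, let
$$a(s)=\sqrt{(b-s)^2+\sigma^2},\qquad\mathcal L(s)=\mathbb E\,\ell(a(s)\xi),\qquad\xi\sim N(0,1).$$
For small $\sigma$ we have $a(0)=1$, $-a'\in[1/2,1]$ and $0\le a''\le C\sigma^2$. Also $c\le-\mathcal L'\le C$ and $|\mathcal L''|\le C$.

Using $2^m$ disjoint bumps, choose a smooth curve $\chi:\mathbb R\to[-1,1]^m$ that is supported in $[3/4,7/8]$ and visits every vertex of the cube, with $|\chi_j'|\le C2^m$ and $|\chi_j''|\le C4^m$. Let $\phi_0(u)=\frac14\big(1-(1-4u/3)_+^3\big)$. On $[0,\infty)$ this is concave, has slope $1$ at zero, and equals $1/4$ for $u\ge3/4$.

For each *type* $i=(j,\varepsilon)\in[m]\times\{\pm1\}$, define $\phi_i$ by
$$\mathcal L(\phi_i(u))=\mathcal L(\phi_0(u))+\varepsilon\gamma\chi_j(u).$$
Here $\gamma$ is a constant small enough that $\phi_i\in[0.2,0.3]$ on $[3/4,7/8]$. Then $|\phi_i'|\le C2^m$ and $|\phi_i''|\le C4^m$. Moreover $u/5\le\phi_i(u)\le u$ on $[0,5/4]$.

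*Step 2: the penalty.* Let $h(u)=u+u^2/20$. On the triangle $\{0\le s\le1/2,\ 0\le q\le5s\}$, put
$$u=q+1-a(s),\qquad\psi_i(s,q)=h(u)+\sigma\,(s-\phi_i(u))^2 .$$
On this triangle, $1.1q\le q+s/2\le u\le3$ and $\partial_q\psi_i\in[1/2,2]$. In a direction $(\dot s,\dot q)$, with $\dot u=\dot q-a'\dot s$, the second derivative of $\psi_i$ is
$$\frac{\dot u^2}{10}+2\sigma(\dot s-\phi_i'\dot u)^2-2\sigma(s-\phi_i)\phi_i''\dot u^2-(\partial_q\psi_i)\,a''\dot s^2\ \ge\ \Big(\frac1{10}-C\sigma4^m\Big)\dot u^2+(\sigma-C\sigma^2)\dot s^2 .$$
This is nonnegative, since $\sigma4^m\le\sigma^{1/3}$. So $\psi_i$ is convex and increasing in $q$.

Give each type $i$ a block of independent centered Gaussian features. The block has one feature of variance $1$, with weight $s_i$, and $n^2$ weak features of variance $1/n$, with weight vector $z_i$. Put $q_i=\|z_i\|$ and $u_i=q_i+1-a(s_i)$. Define
$$R(w)=\sum_i\psi_i(s_i,q_i),$$
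with $R=\infty$ if some $(s_i,q_i)$ is outside the triangle. This function is closed and convex, and it vanishes only at zero.

All tasks share these features. A task of type $i$ has noise level $\sigma$, and its $w^*$ has $s_i=b$ and all other entries zero.

*Step 3: the solution as $n\to\infty$.* Fix a type $i$. By the law of large numbers, the training error with all $z_{i'}=0$ converges to $\big(a(s_i)^2+\sum_{i'\ne i}s_{i'}^2\big)^{1/2}$, uniformly on the domain. By Theorem A.2, each $n\times n^2$ matrix of weak features, divided by $\sqrt n$, has all $n$ singular values tending to $1$. So for some $\zeta=\zeta_n\to0$, the following hold with probability tending to one.

- Every $w$ in the domain has $e(w)\ge\big(1-u_i-\sum_{i'\ne i}q_{i'}-\zeta\big)_+$.
- For every $(s,q)$ in the triangle, some $w$ supported on block $i$ has $s_i=s$, $q_i\le q$ and $e(w)\le(1-u+\zeta)_+$.

Let $u_\lambda=(2-\lambda)_+/(2+\lambda/10)\in[0,1)$ be the minimizer of $(1-u)^2+\lambda h(u)$ over $u\ge0$. Apply the second fact with $u=u_\lambda+\zeta$, $s=\phi_i(u)$ and $q=u-1+a(s)$. This point is in the triangle, since $q\in[u-s,u]\subseteq[0,5s]$. It gives
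$$V(\lambda R)\le(1-u_\lambda)^2+\lambda h(u_\lambda)+2\lambda\zeta .$$

For a matching lower bound, put $\mu=2(1-u_\lambda)/\lambda\le h'(u_\lambda)\le1.1$. We have three inequalities:
$$x_+^2\ge(1-u_\lambda)^2+\lambda\mu\,(x-1+u_\lambda)\quad\text{for all real }x,$$
$$h(u_i)-\mu(u_i-u_\lambda)\ge h(u_\lambda)+\tfrac1{20}(u_i-u_\lambda)^2,\qquad h(u_{i'})-\mu q_{i'}\ge\tfrac1{20}u_{i'}^2 .$$
The second follows from the optimality of $u_\lambda$, and the third from $u_{i'}\ge1.1q_{i'}$. Together with the first fact, they show that every minimizer satisfies
$$\tfrac1{20}(u_i-u_\lambda)^2+\sigma(s_i-\phi_i(u_i))^2+\tfrac1{20}\sum_{i'\ne i}u_{i'}^2\le4\zeta .$$
Hence $s_i\to\phi_i(u_\lambda)$ and $s_{i'}\to0$ for $i'\ne i$, uniformly in $\lambda$. The weak features add only $\sum_{i'}q_{i'}^2/n\to0$ to the variance of a validation residual. So the expected loss of type $(j,\varepsilon)$ converges, uniformly in $\lambda>0$, to
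$$\mathcal L(\phi_0(u_\lambda))+\varepsilon\gamma\chi_j(u_\lambda).$$

*Step 4: testing.* Take $k$ disjoint copies of the construction. Let $R_\iota$ be the penalty on copy $\iota$, and let each task have zero features outside its own copy. Put $\beta=\frac14\min\{1,\sqrt{km/T}\}$. For $\theta\in\{\pm1\}^{km}$, draw type $(\iota,j,\varepsilon)$ with probability $(1-\varepsilon\theta_{\iota j}\beta)/(2km)$. The limiting expected loss is
$$\frac1k\sum_\iota\mathcal L(\phi_0(u_{\lambda_\iota}))-\frac{\gamma\beta}{km}\sum_{\iota,j}\theta_{\iota j}\chi_j(u_{\lambda_\iota}).$$
All $\lambda$ with $u_\lambda\in[3/4,7/8]$ lie within a factor of $3$ of each other. So the minimum $\mathcal L(1/4)-\gamma\beta$ is attained in $\Lambda$, and the limiting excess loss of $\hat\lambda$ is at least
$$\frac{\gamma\beta}{km}\sum_{\iota,j}\big(1-\theta_{\iota j}\chi_j(u_{\hat\lambda_\iota})\big).$$

Flipping one coordinate of $\theta$ changes the law of the $T$ types by at most $3T\beta^2/(km)\le3/16$ in KL divergence. By Pinsker's inequality, it changes the law of the sample by at most $1/2$ in total variation. For uniform $\theta$, therefore, $\mathbb E\,\theta_{\iota j}\chi_j(u_{\hat\lambda_\iota})\le1/2$. For large enough $n$, the average excess loss of every rule is at least $\gamma\beta/4$. ∎

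### E.2 Proof of Theorem 5.2

*The tasks.* Let $\gamma$ be a small constant and let $m\ge8$. Each type $(j,\varepsilon)\in[m]\times\{\pm1\}$ owns a block $\mathbb R\times\mathbb R^D$ of coordinates. Its inputs vanish outside the block and are written $(x_0,\bar x)$ on it. Its weight vector is $w^*=(\gamma/2,0)$.

Define two convex sets in $\mathbb R^D$ as follows.

- In case (a), let $B_0=[-2/D,2/D]^D$, let $B_1$ be the unit $\ell_1$ ball, and let $D=\lceil C4^m/\gamma\rceil$.
- In case (b), let $B_0=[-1/D,1/D]^D$, let $B_1=[-\mathbf e_1,\mathbf e_1]$, and let $D=\lceil4/\gamma\rceil$.

Points of $B_0$ have squared norm at most $\gamma$. Almost surely, $\bar x^\top v$ has a unique maximizer over $v\in B_1$, and it is a unit vector.

Call a training example *good* if $4\gamma\le|y|\le1/\gamma$ and the maxima of $\bar x^\top v$ over $B_0$ and over $B_1$ are both within $2^{-m}/8$ of $1$. In case (a) these maxima are $2\|\bar x\|_1/D$ and $\|\bar x\|_\infty$. They fail the condition with probabilities at most $C4^m/D$ and $(1-2^{-m}/8)^D$. In case (b) both equal $1$. So an example is good with probability at least $1-C\gamma$.

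*The penalty.* List $\{\pm1\}^m$ as a Gray code $v_1,\dots,v_{2^m}$, so that consecutive words differ in one coordinate. On the block of type $(j,\varepsilon)$, let $\mathcal C_0=\{0\}$ and
$$\mathcal C_l=\{\gamma/2\}\times\gamma(1+l2^{-m})\,B_{\mathbf 1\{v_l(j)\ne\varepsilon\}},\qquad1\le l\le2^m .$$
Take $Q>12\cdot2^m/\gamma^2$. On this block define
$$R(w)=\min\Big\{\sum_{l\ge1}p_lQ^l:\ p\text{ is a probability vector},\ w\in\sum_{l\ge0}p_l\,\mathcal C_l\Big\}.$$
This function is closed and convex, and it vanishes only at zero. Sum it over the blocks, and use the $\ell_1$ norm on any unused coordinates. We need $2m(D+1)\le d$, which allows $m\ge c\log d$ in case (a) and $m\ge cd$ in case (b).

*The path.* Fix a good example, and let $b_l$ be the maximum of $\operatorname{sign}(y)\,x^\top w$ over $\mathcal C_l$. Then $b_0=0$, $b_l\le3\gamma$, and $b_l-b_{l-1}\ge\gamma2^{-m-1}$. Since $|y|>b_l$ for all $l$, a solution mixes the corresponding maximizers, with weights $p$ minimizing
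$$\Big(|y|-\sum_lp_lb_l\Big)^2+\lambda\sum_{l\ge1}p_lQ^l .$$
Consider the polygonal line through $(0,0)$ and the points $(b_l,Q^l)$. Its $l$-th segment has slope in $[Q^l/(6\gamma),\,2^{m+1}Q^l/\gamma]$. These slopes strictly increase, so $p$ is supported on two consecutive indices.

The squared error decreases in $\sum_lp_lb_l$ at a rate in $[2\gamma,2/\gamma]$. So segment $l$ is fully traversed if $\lambda<\gamma^22^{-m}Q^{-l}$, and it is not entered if $\lambda>12Q^{-l}$. The intervals between these two thresholds are disjoint for different $l$. Consequently, for all types and all good examples:

- each $\lambda$ has one deterministic index $l(\lambda)\ge1$ such that $p$ is supported on $\{l(\lambda)-1,\,l(\lambda)\}$;
- for each $l\ge1$, some deterministic $\lambda$ gives $p_l=1$.

*The risk.* On the block of the task's type, every $w$ in the domain has $\|w-w^*\|\le2\gamma$. The function $t\mapsto\mathbb E\ell(\xi/2+t)$ is even, has a bounded fourth derivative, and has a positive second derivative at zero. So the expected validation loss of $w$ is
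$$\ell_0+c_0\|w-w^*\|^2+O(\gamma^4),$$
for constants $\ell_0$ and $c_0>0$.

For $\theta\in\{\pm1\}^m$, draw the type uniformly from $\{(j,\theta_j):j\in[m]\}$. Choose $l$ with $v_l=\theta$, and $\lambda$ giving $p_l=1$. Every type then uses $B_0$, so $l_v^*\le\ell_0+C\gamma^3$.

Now take any $\lambda$, let $l=l(\lambda)$, and suppose $v_l(j)\ne\theta_j$. Consider a good example of type $(j,\theta_j)$.

- If $l\ge2$ and $v_{l-1}(j)=v_l(j)$, then $\|\hat w_\lambda-w^*\|\ge\gamma$.
- If $l=1$, then $\|\hat w_\lambda-w^*\|^2\ge\min_t\big[(1-t)^2\gamma^2/4+t^2\gamma^2\big]=\gamma^2/5$.

By the Gray code property, these cases miss at most one $j$. Writing $d_H$ for Hamming distance,
$$l_v(\lambda)-l_v^*\ge c_0\gamma^2\,\frac{d_H(\theta,v_{l(\lambda)})-1}{5m}-C\gamma^3 .$$
Let $\theta$ be uniform and $T\le m/2$. At least half the indices $j$ do not appear in the sample, so every rule has $\mathbb E\,d_H(\theta,v_{l(\hat\lambda)})\ge m/4$. Its average excess loss is therefore at least $c_0\gamma^2/40-C\gamma^3$, which is a positive constant for small $\gamma$. ∎
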